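# The Cost of Significance in Pattern Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terminal-free E-pattern languages over three or more letters can be learned from positive data because one fixed substitution is significant for all succinct patterns. We ask which substitutions can take its place, and how short the resulting examples can be. We characterise the substitutions that have a strong form of this property by a small overlap condition. On $n$ variables and $q$ letters, the optimal image length is $3\log_q n+O(1)$, for the strong and the original form alike. For patterns of length $N$, shortest significant words have worst-case length $\Theta(N\log N)$, and smallest telltales have worst-case total length $\Theta(N^2\log N)$. The latter is also the amount of data that a learner needs.

## 1 Introduction

A *terminal-free pattern* is a string of variables. Its *E-pattern language* consists of the words obtained by replacing each variable, consistently, with a possibly empty string of letters (cf. [Ang79], [Shi82]). For example, $x_1x_1x_2x_2$ generates $\mathtt{aabb}$ and $\mathtt{abab}$, but not $\mathtt{abba}$.

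In Gold's model (cf. [Gol67]), a learner has to identify a language from an enumeration of its words. This requires every language to contain a *telltale*, a finite subset that lies in no smaller language of the class (cf. [Ang80]). Reidenbach showed that some terminal-free E-pattern languages over two letters have no telltale (cf. [Rei02]), whereas over three or more letters all of them have one (cf. [Rei04], [Rei08]). The positive result rests on the substitution

$$\sigma^{\mathrm{tf}}(x_j)=\mathtt{ab}^{3j-2}\mathtt{a}\;\mathtt{ab}^{3j-1}\mathtt{a}\;\mathtt{ab}^{3j}\mathtt{a}.$$

It is *significant* for every *succinct* pattern, i.e. for every shortest generator of a language: however the image of the pattern is parsed, each variable keeps a fixed part of its own image. Marking these parts with a third letter yields telltales whose worst-case total length is cubic in the length of the pattern.

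Later work has largely stayed with substitutions of this shape. Freydenberger, Reidenbach and Schneider adapt $\sigma^{\mathrm{tf}}$ to a given succinct pattern and obtain an unambiguous image of at most quadratic length (cf. [FRS06]). Freydenberger and Reidenbach vary the number of segments $\mathtt{ab}^i\mathtt{a}$ (cf. [FR09]). At the other extreme, Nevisi and Reidenbach examine unambiguous substitutions whose images are single letters (cf. [NR11]). Small samples are known for certain patterns of bounded variable frequency (cf. [Gao19]) and for certain relational patterns (cf. [MZ25]). We know of no description of all substitutions that behave like $\sigma^{\mathrm{tf}}$, and of no tight bound on the length of significant words or telltales for the full class.

This paper supplies both. The property that [Rei04] establishes for $\sigma^{\mathrm{tf}}$ refers to all succinct patterns and all their parsings, yet it is equivalent to a simple condition on the images. The three segments turn out to reflect a general constraint: a substitution that serves all succinct patterns must be long enough to name each variable three times. We then show that tailoring the substitution to the pattern saves at most a constant factor in the worst case, and we determine the order of magnitude of smallest telltales.

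## 2 Definitions and Preliminary Results

Let $\Sigma$ be a finite alphabet with $q\ge2$ letters, among them $\mathtt a$ and $\mathtt b$, and let $X$ be an infinite set of variables. We write $e$ for the empty word, $|w|$ for the length of $w$, and $|w|_x$ for the number of occurrences of a symbol $x$ in $w$. The *total length* of a finite set of words is the sum of their lengths.

A *pattern* is a word $\alpha\in X^+$, and $\mathrm{var}(\alpha)$ is its set of variables. A *substitution on* $Y\subseteq X$ is a morphism $\sigma:Y^*\to\Sigma^*$. The language $L(\alpha)$ consists of all images of $\alpha$ under substitutions, and $\mathrm{ePAT}_{\mathrm{tf}}$ is the class of these languages. A pattern is *succinct* if no shorter pattern has the same language, and *prolix* otherwise.

**Fact 1** ([Fil88], [JSSY95]). *$L(\beta)\subseteq L(\alpha)$ iff $\phi(\alpha)=\beta$ for some morphism $\phi:X^*\to X^*$.*

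A *block factorisation* of $\alpha$ consists of a set of *kept* variables and a factorisation of $\alpha$ into *blocks*. Each block must contain exactly one occurrence of a kept variable, and blocks containing the same kept variable must be equal as words. We use two known descriptions of prolixness (cf. [Hea81], [Rei04, Theorem 3], [Rei08], [RS09]):

**Fact 2.** *The following are equivalent:*

1. *$\alpha$ is prolix.*
2. *Some morphism $\phi$ with $\phi(\alpha)=\alpha$ is not the identity on $\mathrm{var}(\alpha)$.*
3. *$\alpha$ has a block factorisation with a block of length at least 2.*

We count the beginning and the end of a pattern as neighbours of its first and last position. A variable is *branching* if it has two different left neighbours and two different right neighbours. Two rules hold in every block factorisation:

- **(B1)** If a kept variable $x$ has two different left neighbours, or some left neighbour of $x$ is kept or is the beginning of the pattern, then the blocks of $x$ begin with $x$. The same holds on the right. In particular, blocks of branching variables have length 1.
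- **(B2)** Let the pattern be $\delta\gamma\gamma$, where $\delta$ and $\gamma$ end with different variables. If a kept variable occurs once in $\gamma$ and not in $\delta$, then its two blocks do not meet $\delta$.

Both follow because the blocks of a variable are equal and contain no second kept occurrence.

A *strategy* is a total computable map from finite sequences of words to patterns. It *learns* $\mathrm{ePAT}_{\mathrm{tf}}$ if, on every enumeration of any $L(\alpha)$, its outputs converge to a pattern for $L(\alpha)$. A *telltale* for $L(\alpha)$ is a finite set $T\subseteq L(\alpha)$ such that no pattern $\beta$ satisfies $T\subseteq L(\beta)\subsetneq L(\alpha)$. A finite set $C\subseteq L(\alpha)$ is a *characteristic sample* for a strategy if the strategy returns a pattern for $L(\alpha)$ on every finite sequence of words from $L(\alpha)$ that includes $C$ (cf. [Hig97], [MZ25]).

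We next restate Definition 1 of [Rei04].

**Definition 1.** Let $\alpha=y_1\cdots y_N$ with $y_i\in X$, and let $\sigma$ be a substitution. An *alternative* is a substitution $\tau$ on $\mathrm{var}(\alpha)$ with $\tau(\alpha)=\sigma(\alpha)$. Its *shifts* are

$$d_i:=|\tau(y_1\cdots y_i)|-|\sigma(y_1\cdots y_i)|,\qquad 0\le i\le N.$$

Let $\lambda(x)$ be the maximum of $d_{i-1}$, and $\rho(x)$ the maximum of $-d_i$, over all alternatives and all $i$ with $y_i=x$. Then $\sigma$ is *significant* for $\alpha$ if $|\sigma(x)|>\lambda(x)+\rho(x)$ for all $x\in\mathrm{var}(\alpha)$. In this case $\sigma(\alpha)$ is a *significant word*. We call $\sigma$ *unambiguous* for $\alpha$ if every alternative agrees with $\sigma$.

A non-erasing unambiguous substitution is significant. If $\sigma$ is significant, then no alternative erases a variable, because $\tau(y_i)=e$ implies $d_{i-1}-d_i=|\sigma(y_i)|$.

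## 3 On the Length of Significant Words and Telltales

Lemma 1 of [Rei04] proves more than significance: every alternative assigns to each variable a factor that identifies this variable. We give this property a name.

**Definition 2.** Let $\sigma$ be a substitution on $Y$, $|Y|\ge2$, and let $x\in Y$.

1. A non-empty word is a *signature* of $x$ if, for every $\gamma\in Y^*$, it has exactly $|\gamma|_x$ occurrences in $\sigma(\gamma)$, overlapping ones included.
2. $\sigma$ is *strongly significant* for $\alpha\in Y^+$ if every $x\in\mathrm{var}(\alpha)$ has a signature that is a factor of $\tau(x)$ for all alternatives $\tau$.
3. Let $u_x$ be the longest prefix of $\sigma(x)$ that is also a prefix of some $\sigma(y)$, $y\ne x$. Let $v_x$ be the longest suffix of $\sigma(x)$ that is also a suffix of some $\sigma(z)$, $z\ne x$. If $|u_x|+|v_x|<|\sigma(x)|$, then the *core* $m_x$ is given by $\sigma(x)=u_xm_xv_x$. Otherwise $m_x:=e$.

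Any factor of $\sigma(x)$ that contains a signature of $x$ is again a signature of $x$.

Now let $w$ be a signature of $x$, let $\sigma(x)=uwv$, and let $\tau(x)=u'wv'$ for an alternative $\tau$. Each of these two factorisations exhibits $|\alpha|_x$ occurrences of $w$ in $\sigma(\alpha)$. So they exhibit the same occurrences in the same order, and

$$d_{i-1}=|u|-|u'|,\qquad d_i=|v'|-|v|\qquad\text{whenever }y_i=x.\tag{$\star$}$$

Hence strong significance implies significance.

**Theorem 1.** *Let $Y$ be a finite or infinite set of at least nine variables. A substitution on $Y$ is strongly significant for every succinct pattern over $Y$ iff, for every $x\in Y$, the core $m_x$ is a signature of $x$.*

In other words, no image may be the product of a shared prefix, a non-signature and a shared suffix. This resembles the small overlap condition $C(4)$ for monoid presentations (cf. [Kam09]).

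*Example 1.* For $\sigma^{\mathrm{tf}}$ on $X$ we have $u_{x_j}=\mathtt{ab}^{3j-2}$ and $v_{x_j}=\mathtt b^{3j}\mathtt a$. The core is $\mathtt{aab}^{3j-1}\mathtt{aa}$. It is a signature, and it is precisely the word that appears in Lemma 1 of [Rei04]. With two segments per variable the core is $\mathtt{aa}$, which is not a signature.

The next theorem determines the optimal image length up to an additive constant, for both forms of significance.

**Theorem 2.** *Fix $q\ge2$, and let $|Y|=n\ge9$.*

1. *If a substitution is significant for every succinct pattern over $Y$, then its images have average length at least $3\log_qn-15$.*
2. *Some substitution whose images have a common length $3\log_qn+O(1)$ is strongly significant for every succinct pattern over $Y$.*

For a single pattern, many variables may be able to share an image. One might therefore hope for significant words of linear length. In general they do not exist:

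**Theorem 3.** *Fix $q\ge2$. Every succinct pattern with $n$ variables has a non-erasing unambiguous substitution whose images have a common length at most $3\log_qn+O(1)$. For every sufficiently large $N$, there is a succinct pattern of length at most $N$ all of whose significant words have length $\Omega(N\log_qN)$.*

Let $\mathrm{tt}_q(N)$ be the maximum, over all patterns $\alpha$ of length at most $N$, of the least total length of a telltale for $L(\alpha)$.

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ such that, for every $q\ge3$ and all $N$ sufficiently large in terms of $q$,*

$$c_1\,\frac{N^2\log_qN}{q}\;\le\;\mathrm{tt}_q(N)\;\le\;c_2\,\frac{N^2\log_qN}{q}.$$

**Corollary 1.** *Fix $q\ge3$. Some strategy learns $\mathrm{ePAT}_{\mathrm{tf}}$ with characteristic samples of total length $O(N^2\log N)$ for patterns of length at most $N$. No strategy learning this class achieves $o(N^2\log N)$.*

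The corollary concerns data only, and we make no claim about running time. We leave open an exact analogue of Theorem 1 for plain significance, as well as the best constant in Theorem 3.

### 3.1 Proof of the Characterisation

We start with the *if* part. The idea is that a long overflow of an alternative determines the next variable, much as for marked morphisms in Post's Correspondence Problem (cf. [HHW01]).

**Lemma 1.** *Let $\sigma$ be a substitution on $Y$, $|Y|\ge2$, such that $m_x$ is a signature of $x$ for every $x\in Y$. Let $\alpha\in Y^+$ be succinct and let $\tau$ be an alternative. Then $m_x$ is a factor of $\tau(x)$ for every $x\in\mathrm{var}(\alpha)$.*

*Proof.* Write $\alpha=y_1\cdots y_N$ and $s_i:=|\sigma(y_1\cdots y_i)|$. Let $K$ be the set of those $x\in\mathrm{var}(\alpha)$ for which $m_x$ is a factor of $\tau(x)$. We call $i$

- a *K-position* if $y_i\in K$,
- an *L-position* if $d_{i-1}>|u_{y_i}|$,
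- an *R-position* if $d_i<-|v_{y_i}|$.

If $i$ is neither an L-position nor an R-position, then $\tau(y_i)$ covers the core of $\sigma(y_i)$ at this place, so $i$ is a K-position. Conversely, by $(\star)$, a K-position is neither, and its shifts $d_{i-1},d_i$ depend only on $y_i$.

*Claim.* Let $y_i=y_j\in K$, and let $i+1,\dots,i+r$ be L-positions. Then $j+1,\dots,j+r$ are L-positions, with $y_{i+k}=y_{j+k}$ and $d_{i+k}=d_{j+k}$ for $0\le k\le r$.

The case $r=0$ has just been noted. Assume the claim for $r-1$, and put

$$\delta:=y_i\cdots y_{i+r-1}=y_j\cdots y_{j+r-1},\qquad y:=y_{i+r},\qquad d:=d_{i+r-1}=d_{j+r-1}.$$

Then $d>|u_y|$. Since $i$ is a K-position, $s_{i-1}+d_{i-1}<s_i\le s_{i+r-1}$. Therefore the $d$ letters of $\sigma(\alpha)$ following position $s_{i+r-1}$ are the last $d$ letters of $\tau(\delta)$. The same holds with $j$ in place of $i$, and in particular $j+r\le N$.

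These $d$ letters begin with the prefix $u$ of $\sigma(y)$ of length $|u_y|+1$. So one of $u$ and $\sigma(y_{j+r})$ is a prefix of the other. Suppose $y_{j+r}\ne y$. Then $u$ is not a prefix of $\sigma(y_{j+r})$, by the definition of $u_y$. Nor is $\sigma(y_{j+r})$ a prefix of $u$, as its core would then be empty. Hence $y_{j+r}=y$. It follows that $j+r$ is an L-position and that $d_{j+r}=d_{i+r}$, which proves the claim.

The mirror image of the claim holds for runs of R-positions to the left of a K-position.

Call an R-position *pure* if it is not an L-position. Position $1$ is not an L-position, and position $N$ is not an R-position. Moreover, an R-position $i$ is never followed by an L-position, since this would require both $d_i<0$ and $d_i>0$. Thus every maximal run of L-positions directly follows a K-position, and every maximal run of pure R-positions directly precedes one. Attaching the runs to these K-positions gives a factorisation of $\alpha$.

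By the claim, the variables of the run attached on the right of a K-position $i$ depend only on $y_i$. By its mirror image, so do the variables and shifts of the maximal run of R-positions on the left of $i$. These determine which positions of that run are pure. So the whole factor around $i$ depends only on $y_i$, and we have a block factorisation with kept variables $K$. By Fact 2, all blocks have length 1. Hence $K=\mathrm{var}(\alpha)$. $\square$

The next lemma assumes only plain significance, so that it also serves for Theorem 2.

**Lemma 2.** *Let $|Y|\ge9$, and let $\sigma$ be significant for every succinct pattern over $Y$. Then, for every $x\in Y$:*

1. *$m_x\ne e$, and $\tau(x)=m_x$ for some succinct pattern over $Y$ containing $x$ and some alternative $\tau$.*
2. *$m_x$ is a factor of $\sigma(x')$ for at most three variables $x'\in Y$.*

*Proof.* Call a factorisation $\sigma(x)=umv$ *admissible* if there are $y,z\ne x$ such that $u$ is a prefix of $\sigma(y)$, $v$ is a suffix of $\sigma(z)$, and, in case $y=z$, also $|u|+|v|\le|\sigma(y)|$. Given such a factorisation, take four further variables $p,p',r,r'$ and let

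$$\alpha_0:=\begin{cases}(p\,x\,r)(p'x\,r')(p\,y)(p'y)(z\,r)(z\,r'),&y\ne z,\\ (p\,x\,r)(p'x\,r')(p\,y\,r')(p'y\,r),&y=z.\end{cases}$$

Every variable of $\alpha_0$ is branching, so $\alpha_0$ is succinct by (B1). Define

$$\tau(p):=\sigma(p)u,\quad\tau(p'):=\sigma(p')u,\quad\tau(r):=v\sigma(r),\quad\tau(r'):=v\sigma(r'),\quad\tau(x):=m.$$

Obtain $\tau(y)$ from $\sigma(y)$ by removing the prefix $u$, and $\tau(z)$ from $\sigma(z)$ by removing the suffix $v$. If $y=z$, remove both. Then $\tau$ and $\sigma$ agree on every bracket of $\alpha_0$, so $\tau$ is an alternative. Significance now gives $m\ne e$ for every admissible factorisation of any image.

*Statement 1.* Write $\sigma(x)=um_xv$, where $u$ is a prefix of $u_x$ and $v$ is a suffix of $v_x$. This is also possible if $m_x=e$. Choose $y,z$ as in Definition 2. Suppose that $y=z$ and $|u|+|v|>|\sigma(y)|$. Then $\sigma(y)=u\,e\,v'$ for a suffix $v'$ of $v$. This factorisation of $\sigma(y)$ is admissible, with $x$ as the witness on both sides, which is impossible. So $um_xv$ is admissible, and statement 1 follows.

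*Statement 2.* Keep these $y,z$, and suppose that $\sigma(x')=w_1m_xw_2$ for some $x'\notin\{x,y,z\}$. Choose $p,p',r,r'$ and a fifth variable $f$ outside $\{x,y,z,x'\}$, and let

$$\alpha':=\alpha_0\,(f\,x\,x')^2.$$

Consider a block factorisation of $\alpha'$. The variables of $\alpha_0$ are still branching. By (B2), no block of $f$ or $x'$ meets $\alpha_0$. So all variables of $\alpha_0$ are kept. By (B1), any block of $f$ or $x'$ then has length 1 as well. Hence $\alpha'$ is succinct.

Extend $\tau$ by $\tau(f):=\sigma(fx)w_1$ and $\tau(x'):=w_2$. This is an alternative for $\alpha'$, and its shift after $f$ is at least $|\sigma(x)|$. Thus $\lambda(x)\ge|\sigma(x)|$, a contradiction. $\square$

*Proof of Theorem 1.* Lemma 1 gives the *if* part. Conversely, let $\sigma$ be strongly significant for every succinct pattern over $Y$. By statement 1 of Lemma 2, each $m_x$ contains a signature of $x$, and so it is one. $\square$

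### 3.2 Proof of the Optimal Image Length

Three copies of a name for $x$ provide a distinctive prefix, middle and suffix. The difficulty is to keep the middle from appearing elsewhere while adding only a bounded number of letters. We achieve this by restricting the weights of prefixes and suffixes. A related idea underlies the lattice path constructions of non-overlapping codes (cf. [BPP12]).

Let $\bar w$ result from $w$ by exchanging $\mathtt a$ and $\mathtt b$.

**Lemma 3.** *Fix $q\ge2$, and let $|Y|=n\ge2$. One can compute distinct words $w_x$, $x\in Y$, of a common length $\ell=\log_qn+O(1)$ with the following property. For every choice of letters $\mathtt l_x,\mathtt r_x\in\Sigma$, under the substitution*

$$\sigma(x):=\mathtt l_x\;\bar w_x\;\mathtt a\,w_x\,\mathtt a\;\bar w_x\;\mathtt r_x,$$

*both $\mathtt aw_x\mathtt a$ and the core $m_x$ are signatures of $x$.*

*Proof.* Define the *weight* of $w$ as $|w|_{\mathtt a}-|w|_{\mathtt b}$, and put $H:=2\sqrt{2\ell/q}$. Let $W_\ell$ consist of all $w\in\Sigma^\ell$ such that

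1. every prefix of $w$ has weight at least $-H$,
2. every suffix of $w$ has weight at least $-H$, and
3. $w$ has weight greater than $2H+2$.

The weight of a uniformly random word of length $\ell$ is a sum of independent, identically distributed terms. It has mean $0$ and variance $H^2/4$. By Kolmogorov's maximal inequality, conditions 1 and 2 each hold with probability at least $3/4$. By the central limit theorem, the probability of condition 3 tends to a positive constant as $\ell\to\infty$.

All three events are increasing in the weights of the letters. By Harris' inequality, the probability of their intersection is at least the product of their probabilities. Hence $|W_\ell|\ge\varepsilon q^\ell$ for some $\varepsilon>0$ and all large $\ell$. Take the least $\ell$ with $|W_\ell|\ge n$, and choose the $w_x$ from $W_\ell$.

We call the letters $\mathtt l_y,\mathtt r_y$ at the ends of the images *tags*. Consider an occurrence of a factor of length $\ell+2$ in some $\sigma(\gamma)$.

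*Case A: It contains a tag.* Then it consists of a possibly empty suffix of some $\mathtt a\bar w_y$, one or two tags, and a possibly empty prefix of some $\bar w_z\mathtt a$. By conditions 1 and 2, its weight is at most $2H+4$. By condition 3, it differs from $\mathtt aw_x\mathtt a$.

*Case B: It lies within some $\bar w_y\mathtt aw_y\mathtt a\bar w_y$.* Unless it is the central occurrence, its two end letters are corresponding letters of $w_y$ and $\bar w_y$. These cannot both be $\mathtt a$. The central occurrence equals $\mathtt aw_x\mathtt a$ iff $y=x$.

So $\mathtt aw_x\mathtt a$ is a signature of $x$. Distinct images differ within their first $\ell+1$ letters and within their last $\ell+1$ letters. Therefore $m_x$ contains this signature. $\square$

*Proof of Theorem 2.* Statement 2 follows from Lemmas 1 and 3.

For statement 1, put $\ell_0:=\lfloor\log_qn\rfloor$. Consider any list of $n$ words in which no word appears more than $\mu$ times. At most $2\mu q^j$ entries have length at most $j$. So the amounts by which the entries fall short of length $\ell_0$ add up to at most

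$$\sum_{0\le j<\ell_0}2\mu q^j\le2\mu n.$$

Thus the average length in the list is at least $\ell_0-2\mu$.

By Lemma 2, the cores are non-empty and form such a list with $\mu=3$. The prefixes of the $\sigma(x)$ of length $|u_x|+1$ form one with $\mu=1$, and so do the suffixes of length $|v_x|+1$. The average image length is therefore at least

$$(\ell_0-3)+(\ell_0-6)+(\ell_0-3)\ge3\log_qn-15.\qquad\square$$

### 3.3 Proof of the Upper Bounds for Individual Patterns

In this section, $\alpha=y_1\cdots y_N$ is succinct and has $n$ variables. If $n=1$, then the substitution $y_1\mapsto\mathtt a$ is unambiguous, and $\{\mathtt a^N\}$ is a telltale. So assume $n\ge2$ and let $Y:=\mathrm{var}(\alpha)$.

We first remove all ambiguity by choosing the end letters of the images. This device is due to [FRS06].

**Lemma 4.** *The tags in Lemma 3 can be chosen so that $\sigma$ is unambiguous for $\alpha$.*

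*Proof.* Form a graph with a *left end* $x^-$ and a *right end* $x^+$ for each $x\in Y$, and with edges $\{y_i^+,y_{i+1}^-\}$ for $1\le i<N$. Call a component *inner* if it contains neither $y_1^-$ nor $y_N^+$. Every inner component contains an edge.

Suppose that an inner component has only one left end $y^-$. Let $A$ be the set of variables whose right ends belong to it. Then every occurrence of a variable of $A$ is followed by $y$, and every occurrence of $y$ is preceded by a variable of $A$. The last occurrence of $y$ shows that $y\notin A$. So $\alpha$ is fixed by the morphism that erases $y$, maps each $x\in A$ to $xy$, and fixes all other variables. This contradicts Fact 2.

Hence each inner component has at least two left ends and, symmetrically, at least two right ends. Choose the tags so that, in each inner component, $\mathtt l_x$ is not constant on the left ends and $\mathtt r_x$ is not constant on the right ends.

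Let $\tau$ be an alternative. By Lemma 1 and $(\star)$, assigning $d_{i-1}$ to $y_i^-$ and $d_i$ to $y_i^+$ is well defined. This assignment is constant on components. It vanishes on those that are not inner, since $d_0=d_N=0$.

Suppose that it has a value $d>0$ on an inner component. For every edge $\{y_i^+,y_{i+1}^-\}$ of this component, $\tau(y_i)$ begins before the end of $\sigma(y_i)$ and extends $d$ letters beyond it. So $\mathtt l_{y_{i+1}}$ is the $d$-th letter of $\tau(y_i)$ from the right. By connectivity, $\mathtt l_x$ is constant on the left ends of the component, a contradiction. The case $d<0$ is symmetric. Thus all shifts vanish, and $\tau=\sigma$. $\square$

This proves the first statement of Theorem 3. For telltales we combine Lemma 3 with the marker argument of [Rei04, Theorem 4].

**Lemma 5.** *Fix $q\ge3$. One can compute a telltale $T_\alpha$ for $L(\alpha)$ that has at most $\lceil n/\lfloor q/2\rfloor\rceil$ words, each of length at most $N(3\log_{\lceil q/2\rceil}n+O(1))$.*

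*Proof.* Reserve $\lfloor q/2\rfloor$ letters other than $\mathtt a,\mathtt b$ as *markers*. Take $\sigma$ from Lemma 3 over the remaining letters. Partition $Y$ into $\lceil n/\lfloor q/2\rfloor\rceil$ groups of at most $\lfloor q/2\rfloor$ variables. For a group $G$, obtain $\sigma_G$ from $\sigma$ by replacing, for each $x\in G$, the central factor $\mathtt aw_x\mathtt a$ with a marker of its own. Let $T_\alpha$ consist of the words $\sigma_G(\alpha)$.

Under $\sigma_G$, the marker of $x\in G$ is a signature of $x$. For $x\notin G$, an occurrence of $\mathtt aw_x\mathtt a$ in $\sigma_G(\gamma)$ contains no marker, so it stems from an occurrence in $\sigma(\gamma)$. Thus $\mathtt aw_x\mathtt a$ remains a signature. All these signatures still lie in the cores, and Lemma 1 applies to $\sigma_G$.

Let $T_\alpha\subseteq L(\beta)\subseteq L(\alpha)$. By Fact 1, $\beta=\phi(\alpha)$ for some morphism $\phi$. Given $x\in G$, choose $\theta$ with $\theta(\beta)=\sigma_G(\alpha)$. By Lemma 1, $\theta(\phi(x))$ contains the marker of $x$. So does $\theta(z_x)$ for some variable $z_x$ of $\phi(x)$.

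The marker occurs exactly $|\alpha|_x$ times in $\sigma_G(\alpha)$. Hence $z_x$ occurs once in $\phi(x)$ and in no $\phi(y)$ with $y\in Y\setminus\{x\}$. The morphism that maps each $z_x$ to $x$ and erases all other variables therefore maps $\beta$ to $\alpha$. So $L(\beta)=L(\alpha)$. $\square$

Every language of the class has a succinct generator. Since $n\le N$, $\lfloor q/2\rfloor\ge q/3$ and $\lceil q/2\rceil\ge\sqrt q$, Lemma 5 gives the upper bound of Theorem 4.

### 3.4 Proof of the Lower Bounds for Individual Patterns

We construct a pattern whose succinctness depends on a chain of $k$ links. Any substitution with too few different images breaks one link, and then $k^2$ variables can be erased at once.

Let $k\ge2$. All differently named variables below are distinct. Put

$$\begin{aligned}
\beta_j&:=f_j\,g_{j-1}\,z_j\,g_j&&(1\le j\le k),\\
\delta&:=g_0\,\beta_1^2\,\beta_2^2\cdots\beta_k^2,\\
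\gamma_i&:=(h_{i,i}\,z_i)\,(h_{i,i+1}\,z_i\,g_{i+1})\cdots(h_{i,k}\,z_i\,g_k)&&(1\le i\le k),\\
\gamma&:=\gamma_1\cdots\gamma_k\;h_0\;g_kt_1\,g_kt_2\cdots g_kt_{k^2},\\
\alpha_k&:=\delta\,\gamma\,\gamma.
\end{aligned}$$

Here $\gamma_k=h_{k,k}z_k$, and $|\alpha_k|=7k^2+9k+3$. We call $h_0$ and the $h_{i,j}$ *fillers*. The factors $z_i$ and $z_ig_j$ between consecutive fillers of $\gamma$ are called *items*.

**Lemma 6.** *$\alpha_k$ is succinct.*

*Proof.* Consider a block factorisation. All $g_j$ and $z_j$ are branching, so their blocks have length 1. By (B2), no block of a filler or of a variable $t_j$ meets $\delta$. The variable $f_j$ has the two left neighbours $g_{j-1}$ and $g_j$, and no block of $f_j$ contains $f_j$ twice. So any block of $f_j$ is a prefix of a copy of $\beta_j$.

Consequently, the initial $g_0$ can only lie in a block of its own, and $g_0$ is kept. Suppose that $g_{j-1}$ is kept. Then any block of $f_j$ has length 1. So the occurrences of $z_j$ and $g_j$ in $\beta_j$ must form blocks of their own. By induction, all $g_j$ and $z_j$ are kept.

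Every other variable has a kept left neighbour. It also has a right neighbour that is kept or is the end of the pattern. By (B1), all blocks have length 1. $\square$

**Lemma 7.** *Let $\sigma$ be any substitution on $\mathrm{var}(\alpha_k)$. If the pair $(\sigma(z_j),\sigma(g_j))$ takes the same value for more than $2\sqrt k$ indices $j$, then some alternative erases all of $t_1,\dots,t_{k^2}$.*

*Proof.* Let $I$ be the set of these indices and $i:=\min I$. Then $\binom{|I|}2\ge k$. Define $\tau$ on all variables except the fillers as follows:

- $\tau$ agrees with $\sigma$ on $g_j$ and $z_j$ for $j<i$, and on $f_j$ for $j\le i$.
- $\tau(z_i):=\sigma(z_ig_i)$, and $\tau(f_j):=\sigma(\beta_j)$ for $j>i$.
- $\tau$ erases $g_j$ for $j\ge i$, $z_j$ for $j>i$, and all $t_j$.

Then $\tau(\beta_j)=\sigma(\beta_j)$ for all $j$, and so $\tau(\delta)=\sigma(\delta)$.

It remains to achieve $\tau(\gamma)=\sigma(\gamma)$. Each filler occurs once in $\gamma$, the word $\gamma$ begins with a filler, and everything after its last filler is erased. It therefore suffices to find the $\tau$-images of the items in $\sigma(\gamma)$, in the correct order and without overlaps. The gaps can then be assigned to the fillers.

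For each item of $\gamma_1\cdots\gamma_{i-1}$, the $\tau$-image is a prefix of the $\sigma$-image, and we leave it in that place. The items of $\gamma_{i+1}\cdots\gamma_k$ have empty $\tau$-images. Finally, $\gamma_i$ has at most $k$ items, each with $\tau$-image $\sigma(z_ig_i)$. For all $j<j'$ in $I$, the item $z_jg_{j'}$ lies in $\gamma_i\cdots\gamma_k$ and has exactly this $\sigma$-image. This provides at least $k$ non-overlapping places. $\square$

**Lemma 8.** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$ and $w\in L(\alpha_k)$. If no substitution mapping $\alpha_k$ to $w$ erases all $t_j$, then $|w|\ge\frac1{40}k^2\log_qk$.*

*Proof.* Let $\sigma(\alpha_k)=w$. Call a word *short* if its length is at most $\frac15\log_qk$. There are at most $2k^{1/5}$ short words. By Lemma 7, the number of indices $j$ for which both $\sigma(z_j)$ and $\sigma(g_j)$ are short is at most

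$$2\sqrt k\,(2k^{1/5})^2=8k^{9/10}.$$

At least $k/2-1$ indices satisfy $k/4\le j\le3k/4$. For each of them, both $z_j$ and $g_j$ occur at least $k/2$ times in $\alpha_k$. If $k$ is large, then for at least $k/4$ of these indices one of the two images is not short. Hence $|w|\ge\frac k4\cdot\frac k2\cdot\frac15\log_qk$. $\square$

Every significant word for $\alpha_k$ meets the hypothesis of Lemma 8. Given $N$, take the largest $k$ with $|\alpha_k|\le N$, so that $k=\Theta(\sqrt N)$. Lemmas 6 and 8 then complete the proof of Theorem 3.

Telltales need not consist of significant words, so Theorem 4 requires one more step. Say that $w\in L(\alpha)$ *marks* $x$ if, for every substitution $\tau$ on $\mathrm{var}(\alpha)$ with $\tau(\alpha)=w$, some letter occurs exactly once in $\tau(x)$ and in no other image under $\tau$. The next lemma is due to Reidenbach (cf. [Rei02], [Rei08]). We include its short proof.

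**Lemma 9.** *Let $\alpha$ be succinct and let $T$ be a telltale for $L(\alpha)$. Then every variable of $\alpha$ is marked by some word of $T$.*

*Proof.* Suppose that no word of $T$ marks $x$. For each $w\in T$, choose a substitution $\tau_w$ witnessing this, and rewrite its images over a copy of $\Sigma$ consisting of fresh variables. Use disjoint copies for different words. Let $\phi(y)$ be the concatenation of the rewritten words $\tau_w(y)$, in a fixed order of $T$. Append the square of one more fresh variable to $\phi(x)$, so that $\phi(\alpha)\ne e$.

Then $T\subseteq L(\phi(\alpha))\subseteq L(\alpha)$, so the two languages are equal. By Facts 1 and 2, some morphism $\psi$ makes $\psi\circ\phi$ the identity on $\mathrm{var}(\alpha)$. Hence some variable occurs exactly once in $\phi(x)$ and in no other $\phi(y)$. This contradicts the choice of the $\tau_w$. $\square$

*Proof of Theorem 4.* Only the lower bound remains. Let $T$ be a telltale for $L(\alpha_k)$, $k\ge k_0$. By Lemmas 6 and 9, each of the $k^2$ variables $t_j$ is marked by a word of $T$. A word marks at most $q$ variables, since under any one substitution they require different letters. So at least $k^2/q$ words of $T$ mark some $t_j$. Each of them meets the hypothesis of Lemma 8. The total length of $T$ is therefore at least

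$$\frac{k^4\log_qk}{40\,q}.$$

Choosing $k=\Theta(\sqrt N)$ as above gives the bound. $\square$

*Proof of Corollary 1.* Let $C$ be a characteristic sample of $L(\alpha)$ for a strategy that learns the class. If $C\subseteq L(\beta)\subsetneq L(\alpha)$, then the strategy fails on every enumeration of $L(\beta)$. So $C$ is a telltale, and the lower bound follows from Theorem 4.

For the upper bound we add one word to $T_\alpha$, using the pigeonhole argument of [JSSY95]. Let $\alpha$ be succinct, with length $N$ and $n$ variables, and let $\mathtt c$ be a third letter. Choose $nN$ distinct *segments* of the form $\mathtt cu$, where $u\in\{\mathtt a,\mathtt b\}^{\lceil\log_2(nN)\rceil}$. Replace each variable of $\alpha$ with the concatenation of $N$ segments of its own. The resulting word $w_\alpha$ has length at least $N$ and at most $O(N^2\log N)$.

Suppose that $w_\alpha=\theta(\beta)$ with $|\beta|\le N$. This factorisation cuts $w_\alpha$ in fewer than $N$ places. So for each $x\in\mathrm{var}(\alpha)$ we can select one of its segments none of whose occurrences is cut. Map each variable $z$ of $\beta$ to the sequence of variables whose selected segments occur in $\theta(z)$, listed in order of occurrence. This morphism maps $\beta$ to $\alpha$. Hence

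$$w_\alpha\in L(\beta)\ \text{ and }\ |\beta|\le|\alpha|\quad\Longrightarrow\quad L(\alpha)\subseteq L(\beta).\tag{$\star\star$}$$

Name the variables of every succinct pattern in order of first occurrence, and put $C_\alpha:=T_\alpha\cup\{w_\alpha\}$. This set has total length $O(N^2\log N)$. Given the set $S$ of words read so far, the strategy searches for a succinct $\beta$ with $C_\beta\subseteq S\subseteq L(\beta)$. The search is finite because $|\beta|\le|w_\beta|$, and all conditions are decidable. The strategy returns the first such $\beta$, or $x_1$ if there is none.

Let $C_\alpha\subseteq S\subseteq L(\alpha)$. Then $\alpha$ is a candidate. Let $\beta$ be any candidate, and assume by symmetry that $|\beta|\le|\alpha|$. By $(\star\star)$,

$$T_\beta\subseteq L(\alpha)\subseteq L(\beta),$$

so $L(\alpha)=L(\beta)$. By Facts 1 and 2, succinct patterns with the same language differ only by a renaming. Hence $\beta=\alpha$. Thus the strategy learns $\mathrm{ePAT}_{\mathrm{tf}}$, and $C_\alpha$ is a characteristic sample for it. $\square$
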